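\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\simi}{sim}

\title{A short proof that the Support Vector Graph is navigable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Support Vector Graph (SVG) of Tepper and Willke is a graph index whose edges are read off a constrained least squares problem in kernel space. Its navigability theorem was derived from the Karush--Kuhn--Tucker conditions of that problem.
We give a proof of a few lines that uses no optimization theory: if a node were a dead end, we could write down feasible weights with a smaller loss.
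We also determine the exact scope of the theorem. As originally stated, it fails for three vectors in the plane, on which no graph has the required paths. We prove its conclusion for every dataset on which some graph has them, for both positive semidefinite and indefinite kernels.
Finally, we show that navigability can fail when the $\ell_2$ constraint of the SVG is replaced by an $\ell_1$ constraint.
\end{abstract}

\section{Introduction}

Vector search is the task of retrieving, from a large collection, the vectors most similar to a query. Graph indices \citep[e.g.,][]{arya,fu,diskann,hnsw} answer a query by walking along the edges of a directed graph, increasing the similarity at each step. Such a walk is useful only if the graph is navigable, that is, if it has no dead ends. Navigable graphs have been studied for arbitrary distance functions \citep{diwan}. Inner product similarity is more delicate, because a vector need not be its own best match \citep{ram,morozov}.

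\citet{svg} treat these settings together using kernels. They start from a symmetric similarity function $\simi$ and a kernel $K(\vect{x},\vect{x}') = h(\simi(\vect{x},\vect{x}'))$ with $h$ non-decreasing. The standard choice is $h(u) = \exp(u/\sigma^2)$ with one of
\begin{equation}
    \simi_{\mathrm{euc}}(\vect{x},\vect{x}') = -\|\vect{x}-\vect{x}'\|_2^2 ,
    \qquad
    \simi_{\mathrm{dp}}(\vect{x},\vect{x}') = \vect{x}^\top\vect{x}' .
\end{equation}
Their Support Vector Graph (SVG) approximates each vector, in kernel space, by a nonnegative combination of the others, and links it to those with positive weight. Their main theorem asserts that, when the kernel is entry-wise positive, the SVG is a generalized monotonic search network (Definition~\ref{def:network}). The only earlier proof we know of is theirs, which goes through the Karush--Kuhn--Tucker (KKT) conditions.

Our contributions are the following (proofs are collected in the appendix, where Appendix~\ref{app:main} contains the entire proof of the main theorem):
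\begin{itemize}
    \item We show that the statement needs a correction. For some datasets, no graph at all is a generalized monotonic search network (Section~\ref{sec:background}).
    \item We prove that the SVG is such a network for every other dataset (Section~\ref{sec:svg}). The theorem is thus established in every instance in which it is true. The proof uses the Cauchy--Schwarz inequality and one explicit vector, which takes the place of the Lagrangian, its multipliers, and the theorem that guarantees their existence (Section~\ref{sec:comparison}).
    \item We show that the same proof handles $\ell_p$ constraints on the weights for $p>1$, and that navigability can fail for $p=1$, a case that \citet{svg} left undecided (Section~\ref{sec:budgets}).
\end{itemize}

\noindent\textbf{Notation.} The dataset is $\vect{x}_1,\dots,\vect{x}_n \in \mathbb{R}^d$, and graphs are directed, with nodes $1,\dots,n$. We write $\N_i$ for the set of out-neighbors of $i$ and $\simi(i,j)$ for $\simi(\vect{x}_i,\vect{x}_j)$. The symmetric matrix $\vect{K}$ has entries $K_{ij} = h(\simi(i,j))$. The standard basis of $\mathbb{R}^n$ is $\vect{e}_1,\dots,\vect{e}_n$.

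\section{Graph navigability for general similarities}
\label{sec:background}

We use the notion of navigability of \citet{svg}, which extends the Euclidean one \citep{fu}. Call a node $t$ a \emph{target} if $t = \arg\max_j \simi(j,k)$ for some node $k$. Ties may be handled in any fixed way.

\begin{definition}[Generalized monotonic search network]
\label{def:network}
A path $[v_1,\dots,v_l]$ ending at $v_l=t$ is \emph{monotonic} if $\simi(v_1,t) < \dots < \simi(v_l,t)$. A graph is a \emph{generalized monotonic search network} if it has a monotonic path from every node to every target.
\end{definition}

Comparing the two ends of a monotonic path gives a condition that involves only the data.

\begin{definition}[Strict self-dominance]
A node $t$ is \emph{strictly self-dominant} if $\simi(j,t) < \simi(t,t)$ for all $j \neq t$.
\end{definition}

A non-strict version appears in the analysis of greedy search by \citet{svg}, and \citet{chen} study such vectors for inner products under the name of self-dominators. If the vectors are distinct, every node is strictly self-dominant under $\simi_{\mathrm{euc}}$, and also under $\simi_{\mathrm{dp}}$ when the norms are equal. In general, even a target can lack the property.

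\begin{example}
\label{ex:counter}
Take $\simi_{\mathrm{dp}}$ with $\vect{x}_1=(1,0)$, $\vect{x}_2=(2,1)$, and $\vect{x}_3=(0,6)$, so that
\begin{equation}
    \big(\simi(i,j)\big)_{i,j} =
    \begin{pmatrix} 1 & 2 & 0 \\ 2 & 5 & 6 \\ 0 & 6 & 36 \end{pmatrix} .
\end{equation}
Node $2$ is the unique best match of node $1$, so it is a target. Along a monotonic path from $3$ to $2$, the similarity would have to increase from $\simi(3,2)=6$ to $\simi(2,2)=5$. Hence no graph on these vectors is a generalized monotonic search network.
\end{example}

The kernel $\exp(\vect{x}^\top\vect{x}'/\sigma^2)$ is positive semidefinite (PSD) and entry-wise positive, so Example~\ref{ex:counter} contradicts the theorem of \citet{svg} as literally stated. We show next that this is the only obstruction.

\section{The Support Vector Graph and its navigability}
\label{sec:svg}

\begin{definition}[SVG; \citealp{svg}]
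For each node $i$, let $\vect{s}^{(i)}$ be any minimizer of
\begin{equation}
    \min_{\vect{s}} \; F_i(\vect{s}) := \tfrac12 (\vect{e}_i-\vect{s})^\top \vect{K} (\vect{e}_i-\vect{s})
    \quad\text{s.t.}\quad
    \vect{s} \geq \vect{0}, \;\; s_i = 0, \;\; \|\vect{s}\|_2^2 \leq 1/n .
    \label{prob:svg}
\end{equation}
The SVG is the graph with $\N_i = \{ j : s^{(i)}_j > 0 \}$.
\end{definition}

Minimizers exist by compactness. For a PSD kernel with feature map $\phi$, the loss is the familiar $F_i(\vect{s}) = \frac12\|\phi(\vect{x}_i)-\sum_j s_j\phi(\vect{x}_j)\|^2$. \citet{nnk} had earlier built graphs from this loss, without the last constraint, which is known as the \emph{budget}.

\subsection{Navigability}

Everything follows from one local fact: a node that cannot get closer to $t$ has an edge to $t$.

\begin{lemma}
\label{lem:local}
Let $\vect{K}$ be entry-wise positive and let $i \neq t$ be nodes of an SVG. If $K_{jt} \leq K_{it}$ for all $j \in \N_i$, then $t \in \N_i$.
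\end{lemma}

The reason is a mismatch of orders. Under the hypothesis, the weights at $i$ underestimate $K_{it}$, so giving $t$ a small weight $\varepsilon$ lowers the loss by an amount of order $\varepsilon$. If $t$ had no weight before, this uses only $\varepsilon^2$ of the budget, and shrinking the other weights to make room changes the loss by only $O(\varepsilon^2)$. The missing edge would therefore be worth adding.

Following improving edges until Lemma~\ref{lem:local} applies gives the main result.

\begin{theorem}[Navigability]
\label{thm:main}
Let $\vect{K}$ be entry-wise positive and let $G$ be an SVG.
\begin{enumerate}
    \item[(a)] For any nodes $a$ and $t$, there is a path from $a$ to $t$ in $G$ along which $\simi(\cdot,t)$ strictly increases at every step, except possibly the last. If $t$ is strictly self-dominant, this path is monotonic.
    \item[(b)] The following are equivalent: (i) $G$ is a generalized monotonic search network; (ii) some graph on the dataset is one; (iii) every target is strictly self-dominant.
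\end{enumerate}
\end{theorem}

The kernel need not be PSD. For indefinite kernels, Problem~\eqref{prob:svg} may be non-convex, and \citet{svg} allow each $\vect{s}^{(i)}$ to be any stationary point. Our proof covers this case too (Appendix~\ref{app:stationary}).

\subsection{From paths to greedy search}

Given a query, greedy search repeatedly moves to the out-neighbor most similar to it, and halts when no move strictly increases the similarity. Two further results of \citet{svg}, on where this search halts and on reciprocal neighbors, are immediate from Lemma~\ref{lem:local}.

\begin{corollary}
\label{cor:greedy}
Let $\vect{K}$ be entry-wise positive and let $k$ be a node of an SVG.
\begin{enumerate}
    \item[(a)] From any entry point, greedy search with query $\vect{x}_k$ halts at a node $i$ with $\simi(i,k) \geq \simi(k,k)$. In particular, it returns $k$ if $k$ is strictly self-dominant.
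    \item[(b)] If $t \neq k$ and $K_{jt} \leq K_{kt}$ for all $j \notin \{k,t\}$, then $t \in \N_k$.
\end{enumerate}
\end{corollary}

\section{Connecting our proof to the original one}
\label{sec:comparison}

Lemma~\ref{lem:local} is the contrapositive of the no-close-disconnected-node lemma of \citet{svg}, and we prove it from scratch. We keep their observation that the budget forces $\sum_j s_j < 1$, so that the weights underestimate $K_{it}$ at a dead end. Reducing navigability to a condition on single nodes is standard \citep[e.g.,][]{diwan}.

The proofs differ in how they use optimality. The original one forms the Lagrangian of Problem~\eqref{prob:svg}, with multipliers for nonnegativity, for $s_i=0$, and for the budget. It then isolates $s_t$ in the stationarity equations and argues from the signs of the multipliers. That these multipliers exist is the KKT theorem, whose standard proof needs a constraint qualification and Farkas' lemma or a separating hyperplane \citep[Chapter~12]{nocedal}. We instead compare $\vect{s}$ with
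\begin{equation}
    (1-n\varepsilon^2)\,\vect{s} + \varepsilon\,\vect{e}_t ,
\end{equation}
whose feasibility and loss take one line each to check. Perturbing a minimizer is a classical technique. It is so short here because, when the edge to $t$ is missing, $\vect{e}_t$ is orthogonal to $\vect{s}$.

Example~\ref{ex:counter} does not affect the original lemma or the greedy search guarantees recovered in Corollary~\ref{cor:greedy}. The gap is in the passage from the lemma to the theorem. The lemma supplies improving steps until the walk reaches a node with an edge to $t$, but that last edge need not be improving.

\section{Navigability with other budgets}
\label{sec:budgets}

The argument needs the total weight to be less than $1$, and a new weight $\varepsilon$ to use $o(\varepsilon)$ of the budget. The second requirement holds for an $\ell_p$ budget exactly when $p>1$.

\begin{proposition}
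\label{prop:budgets}
Let $n \geq 2$, and replace the budget in Problem~\eqref{prob:svg} by $\|\vect{s}\|_p^p \leq c$, where $0<c<(n-1)^{1-p}$.
\begin{enumerate}
    \item[(a)] If $p>1$, Lemma~\ref{lem:local} and Theorem~\ref{thm:main} remain true.
    \item[(b)] If $p=1$, then for every $c \in (0,1)$ there are three distinct points on a line whose graph, built with the Gaussian kernel, is not a generalized monotonic search network.
\end{enumerate}
\end{proposition}

\citet{svg} extended their lemma to $p>1$ using the KKT conditions. They noted that their proof breaks down for $p=1$, without deciding whether the conclusion does. Our example is in the spirit of an observation by \citet{nnk}, that an $\ell_1$ penalty discards every point whose kernel value is below a threshold.

\section{Conclusions and future work}

The SVG is navigable because the benefit of a new edge is linear in its weight, while its cost is quadratic. This comparison replaces the KKT analysis, and it shows that the SVG is a generalized monotonic search network whenever any graph is. Since our perturbation adds an edge, it does not apply to nodes that have reached the degree bound in SVG-L0, the sparse variant of \citet{svg}. It would be interesting to know what an argument that exchanges edges can guarantee there.

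\begin{thebibliography}{99}

\bibitem[Arya and Mount(1993)]{arya}
S.~Arya and D.~M. Mount.
Approximate nearest neighbor queries in fixed dimensions.
In \emph{SODA}, 1993.

\bibitem[Chen et~al.(2025)]{chen}
T.~Chen, C.~Fu, X.~Ke, Y.~Gao, Y.~Ni, and A.~Zeng.
Stitching inner product and Euclidean metrics for topology-aware maximum inner product search.
In \emph{SIGIR}, 2025.

\bibitem[Diwan et~al.(2024)]{diwan}
H.~Diwan, J.~Gou, C.~Musco, C.~Musco, and T.~Suel.
Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits.
In \emph{NeurIPS}, 2024. arXiv:2405.18680.

\bibitem[Fu et~al.(2019)]{fu}
C.~Fu, C.~Xiang, C.~Wang, and D.~Cai.
Fast approximate nearest neighbor search with the navigating spreading-out graph.
\emph{PVLDB}, 12(5), 2019.

\bibitem[Malkov and Yashunin(2020)]{hnsw}
Y.~A. Malkov and D.~A. Yashunin.
Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs.
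\emph{IEEE TPAMI}, 42(4), 2020.

\bibitem[Morozov and Babenko(2018)]{morozov}
S.~Morozov and A.~Babenko.
Non-metric similarity graphs for maximum inner product search.
In \emph{NeurIPS}, 2018.

\bibitem[Nocedal and Wright(2006)]{nocedal}
J.~Nocedal and S.~J. Wright.
\emph{Numerical Optimization}.
Springer, second edition, 2006.

\bibitem[Ram and Gray(2012)]{ram}
P.~Ram and A.~G. Gray.
Maximum inner-product search using tree data-structures.
arXiv:1202.6101, 2012.

\bibitem[Shekkizhar and Ortega(2019)]{nnk}
S.~Shekkizhar and A.~Ortega.
Neighborhood and graph constructions using non-negative kernel regression.
arXiv:1910.09383, 2019.

\bibitem[Subramanya et~al.(2019)]{diskann}
S.~J. Subramanya, Devvrit, R.~Kadekodi, R.~Krishnaswamy, and H.~V. Simhadri.
DiskANN: Fast accurate billion-point nearest neighbor search on a single node.
In \emph{NeurIPS}, 2019.

\bibitem[Tepper and Willke(2025)]{svg}
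M.~Tepper and T.~Willke.
The kernel of graph indices for vector search.
arXiv:2506.20584, 2025. We refer to the version with the budget $\|\vect{s}\|_2^2 \leq 1/n$.

\end{thebibliography}

\appendix

\section{Proof of the main theorem}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $\vect{s} = \vect{s}^{(i)}$ and $\vect{g} = \vect{K}(\vect{e}_i-\vect{s}) = -\nabla F_i(\vect{s})$. As $s_i=0$, the Cauchy--Schwarz inequality gives $\sum_j s_j \leq \sqrt{n-1}\,\|\vect{s}\|_2 < 1$. By the hypothesis,
\[
    g_t = K_{it} - \sum_{j \in \N_i} s_j K_{jt} \geq \Big(1-\sum_j s_j\Big) K_{it} > 0 .
\]
Suppose that $s_t=0$. For small $\varepsilon>0$, the vector $\vect{y} = (1-n\varepsilon^2)\,\vect{s} + \varepsilon\,\vect{e}_t$ is feasible, since $\vect{y} \geq \vect{0}$, $y_i=0$, and
\[
    \|\vect{y}\|_2^2 = (1-n\varepsilon^2)^2 \|\vect{s}\|_2^2 + \varepsilon^2 \leq \frac{1-n\varepsilon^2}{n} + \varepsilon^2 = \frac1n .
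\]
But $F_i$ is quadratic and $\vect{y}-\vect{s} = \varepsilon\,\vect{e}_t + O(\varepsilon^2)$, so $F_i(\vect{y}) = F_i(\vect{s}) - \varepsilon g_t + O(\varepsilon^2) < F_i(\vect{s})$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Starting from $a$, follow edges that strictly increase $\simi(\cdot,t)$ until $t$ is reached or no such edge is available. No node repeats, so the walk stops. If it stops at $i \neq t$, then $K_{jt} \leq K_{it}$ for all $j \in \N_i$, because $h$ is non-decreasing, and Lemma~\ref{lem:local} provides a final edge from $i$ to $t$. If $t$ is strictly self-dominant, every edge into $t$ increases $\simi(\cdot,t)$, so the path is monotonic.

(b) Part (a) shows that (iii) implies (i), which trivially implies (ii). Under (ii), every node $j \neq t$ has a monotonic path to a given target $t$, so $\simi(j,t)<\simi(t,t)$. This is (iii).
\end{proof}

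\section{Stationary points}
\label{app:stationary}

A feasible $\vect{s}$ is stationary for Problem~\eqref{prob:svg} if $\vect{g}^\top(\vect{y}-\vect{s}) \leq 0$ for every feasible $\vect{y}$, where $\vect{g} = -\nabla F_i(\vect{s})$. Minimality was used only in the last sentence of the proof of Lemma~\ref{lem:local}. The vector $\vect{y}$ built there also violates stationarity, since
\[
    \vect{g}^\top(\vect{y}-\vect{s}) = \varepsilon g_t - n\varepsilon^2\,\vect{g}^\top\vect{s} > 0
\]
for small $\varepsilon$. Hence Lemma~\ref{lem:local}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:greedy} hold when each $\vect{s}^{(i)}$ is merely stationary.

This includes all the KKT points allowed by \citet{svg}. At such a point, $g_j = 2\lambda s_j-\gamma_j$ for $j \neq i$, where $\lambda,\gamma_j \geq 0$, $\gamma_j s_j=0$, and $\lambda=0$ unless $\|\vect{s}\|_2^2=1/n$. Thus $\vect{g}^\top(\vect{y}-\vect{s}) \leq 2\lambda(\vect{s}^\top\vect{y}-\|\vect{s}\|_2^2) \leq 0$ for every feasible $\vect{y}$.

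\section{Remaining proofs}

\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
(a) If the search halts at $i \neq k$, then $\simi(j,k) \leq \simi(i,k)$ for all $j \in \N_i$. Lemma~\ref{lem:local} gives $k \in \N_i$, so we may take $j=k$.

(b) If $t \notin \N_k$, every $j \in \N_k$ satisfies $K_{jt} \leq K_{kt}$. Lemma~\ref{lem:local} then gives $t \in \N_k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budgets}]
(a) We follow the proof of Lemma~\ref{lem:local}. H\"older's inequality gives $\sum_j s_j \leq (n-1)^{1-1/p}c^{1/p}<1$, so $g_t>0$. If $s_t=0$, take $\vect{y} = (1-\varepsilon^p/c)\,\vect{s}+\varepsilon\,\vect{e}_t$. For small $\varepsilon>0$, this vector is feasible because $\|\vect{y}\|_p^p \leq (1-\varepsilon^p/c)\,c+\varepsilon^p=c$, and $F_i(\vect{y}) = F_i(\vect{s})-\varepsilon g_t+o(\varepsilon) < F_i(\vect{s})$ because $p>1$. The proof of Theorem~\ref{thm:main} is unchanged.

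(b) Let $K(x,x')=e^{-(x-x')^2}$ and $x_2<x_1=0<x_3$, with $x_2$ so close to $0$ and $x_3$ so large that $K_{12}-K_{13} \geq c$. At node $1$, consider $\vect{s}=c\,\vect{e}_2$ and $\vect{g}=\vect{K}(\vect{e}_1-\vect{s})$. Then
\[
    g_2 = K_{12}-c \geq K_{13} > 0 ,
    \qquad
    g_3 = K_{13}-cK_{23} < g_2 .
\]
Every feasible $\vect{y} \neq \vect{s}$ therefore has $\vect{g}^\top\vect{y} < c\,g_2 = \vect{g}^\top\vect{s}$. Since the Gaussian kernel is PSD, $F_1(\vect{y}) \geq F_1(\vect{s})-\vect{g}^\top(\vect{y}-\vect{s}) > F_1(\vect{s})$. Thus $\vect{s}$ is the unique minimizer and $\N_1=\{2\}$. The only edge out of node $1$ leads away from $x_3$, so there is no monotonic path from $1$ to the target $3$.
\end{proof}

\end{document}
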